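# Fabrics on Casters: Smooth Geometric Fabrics Are Limits of Classical Mechanics Between Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric fabrics add two ingredients to classical mechanics: a mass that depends on the direction of motion, and bending forces that do no work. We ask whether a classical machine with hidden coordinates can reproduce them. We treat policies in dimension at least two that are smooth at nonzero velocity and have positive definite metrics. Motions are compared on finite time intervals without stops, from hidden initial states that scale with the initial velocity.

In this setting every fabric is the limit of a Chaplygin sleigh whose length tends to zero. One family of sleighs serves for all smooth applied forces. The classical limits are exactly the fabrics with an extra mass term transverse to the motion. The limits of holonomic machines with bounded sensitivity to initial conditions are exactly the unbent Finsler systems. Exact realization is possible precisely for Riemannian fabrics with quadratic bending.

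## I. Introduction

A classical mechanical system has a kinetic energy that is quadratic in velocity and constraints that are linear in velocity. Van Wyk et al. [1] enlarge this class in two steps. They replace the kinetic energy by a Finsler energy, and they add bending terms modeled on constraint forces. The resulting *geometric fabrics* strictly generalize classical systems on the same configuration space.

A mechanism, however, can have more coordinates than we observe. A person pushing a cart feels the effect of its casters without tracking their angles. This suggests a question about both steps of the generalization:

> Which fabrics can be imitated, in their response to every applied force, by a classical machine with hidden coordinates?

The machines considered here have no actuators, springs or dissipation. They consist of a Riemannian kinetic energy and ideal linear constraints. We assume throughout that the dimension is at least two and that the policy is smooth at nonzero velocity, with a positive definite metric. We compare motions that do not stop, starting from prepared hidden states.

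Under these assumptions, this work shows that:

1. Every fabric is a limit of machines with a single caster. The full class of classical limits is slightly larger than the class of fabrics, and we determine it.
2. A damped fabric that moves from rest to a strict local minimum, with no stop on the way, is imitated uniformly for all time.
3. Holonomic machines with bounded sensitivity yield exactly the unbent Finsler systems, including asymmetric ones.
4. The limit can be avoided exactly when the metric is Riemannian and the bending is quadratic in velocity.

Each step in [1] thus has a mechanical origin. Finsler mass comes from a hidden part that aligns quickly with the motion, and bending comes from a rolling constraint.

Section III gives the definitions, Section IV states the results, and Section V applies them to examples. All proofs are in the Appendix.

## II. Related Work

Fabrics [1] form a subclass of Riemannian Motion Policies (RMPs) [3]. A later formulation [2] allows general direction-dependent metrics. These works show that classical systems are fabrics, and [1] shows that holonomic constraint forces are bending terms. We study the converse.

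Explaining forces by hidden masses and constraints is Hertz's program [4]. The closest precedent for our construction is the Appell–Hamel example, in which a caster of vanishing length produces one particular nonlinear constraint. Neimark and Fufaev [5] analyze both that example and the Chaplygin sleigh. We borrow the short caster from it. Reduction of Chaplygin systems is known to produce quadratic zero-work forces [6], and our exact realization is the elementary reverse of that calculation.

Singular limits are a standard way to realize constraints, using stiff potentials [7] or strong friction [8]. Our estimates use the averaging and fast-slow methods of that literature. Our obstruction for holonomic machines rests on Poincaré's integral invariant [13].

Braides, Buttazzo and Fragalà [9] approximate symmetric Finsler metrics by Riemannian ones in the sense of Γ-convergence. That convergence controls minimizers, whereas we control forced trajectories and allow asymmetric metrics. Tao [10] characterizes the nonsingular compact flows that embed in a potential well, with no external input. Adiabatic elimination can also produce non-Riemannian geometry in quantum-classical models [11]. We know of no earlier realization of general fabrics, nor of the two limit classifications below.

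## III. Background

### A. Policies and fabrics

Let $Q\subset\mathbb R^n$ be open, with $n\ge2$, and let $Z=Q\times(\mathbb R^n\setminus\{0\})$. Write $\hat v=v/|v|$. A function is HD$k$ if it is positively homogeneous of degree $k$ in $v$.

A *policy* is a pair $(M,h)$, smooth on $Z$, with $M$ symmetric positive definite. Under a force $\tau$ it moves by

$$M(q,\dot q)\ddot q+h(q,\dot q)=\tau. \tag{1}$$

For any policy, define

$$L=\tfrac12v^TMv,\qquad p=Mv,\qquad \xi=(\partial_{vq}L)v-\partial_qL,$$

$$S=M-\partial^2_{vv}L,\qquad f=h-\xi .$$

The policy is a *geometric fabric* if $M$ is HD0, $h$ is HD2, $S=0$ and $v\cdot f=0$. Then $L$ is its Finsler energy and $f$ is its bending term. It is an *unbent Finsler system* if also $f=0$.

For a fabric, let $H(q,p)$ be the Legendre transform of $L$. Equation (1) becomes

$$\dot q=\partial_pH,\qquad \dot p=-\partial_qH-f+\tau. \tag{2}$$

By homogeneity, the change of variables $(q,v)\leftrightarrow(q,p)$ and the unforced part of (2) are locally Lipschitz, including at rest.

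### B. Classical machines with hidden coordinates

A *machine* consists of:

- a Riemannian manifold $(N,g)$, with kinetic energy $K=\frac12|\dot x|_g^2$;
- a smooth distribution $D\subset TN$ of allowed velocities;
- a smooth output map $\varphi:N\to Q$ with $d\varphi(D_x)=\mathbb R^n$;
- a smooth *preparation* $\iota:Z\to D$, such that $\iota(q,v)$ has output position $q$ and output velocity $v$, and $\iota(q,sv)=s\,\iota(q,v)$ for $s>0$.

The preparation sets the hidden initial state and does not depend on the force. The force acts on the output $\tilde q=\varphi(x)$ through d'Alembert's principle:

$$\dot x\in D,\qquad g(\nabla_{\dot x}\dot x,X)=\tau\cdot d\varphi X\quad\text{for all }X\in D_x. \tag{3}$$

Equivalently, $\dot x\in D$ and $\int(\delta K+\tau\cdot\delta\tilde q)\,dt=0$ for all compactly supported variations $\delta x\in D$. In particular $\dot K=\tau\cdot\dot{\tilde q}$.

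The machine is *holonomic* if $D=TN$. Constraints on position are absorbed into $N$.

### C. Limits

A *test* consists of a time $T$, a smooth force $\tau(t,q,v)$ on $[0,T]\times Z$, and a compact set $Z_0\subset Z$ whose motions under (1) stay in $Z$ up to time $T$. Potentials and dampers are examples of such forces.

Start the policy at $z_0\in Z_0$ and the machine at $\iota(z_0)$. The machine evaluates $\tau$ at its own output state. Its *error* and *sensitivity* on the test are

$$e=\sup_{t,z_0}\Big(|\tilde q-q|+|\dot{\tilde q}-\dot q|+\max_{X\in D_x,\ |X|_g=1}\big|g(\dot x,X)-p\cdot d\varphi X\big|\Big),$$

$$\Lambda=\sup_{t,z_0}\big|\partial_{z_0}x(t)\big|_g .$$

Here $p$ is evaluated along the policy's motion. The last term of $e$ compares momenta, so a small error also rules out appreciable hidden kinetic energy. We put $e=\infty$ if a machine motion is not defined up to time $T$.

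A policy is a *limit* of a family of machines if $e\to0$ on every test. The limit is *tame* if, in addition, $\limsup\Lambda<\infty$ on every test. A machine realizes a policy *exactly* if $e=0$ on every test.

## IV. Fabrics on Casters: The Closure of Classical Mechanics

### A. Extending geometric fabrics

Scaling in time and the balance of work both survive passage to a limit. They lead to the following class.

**Definition IV.1 (Extended fabric).** A policy is an *extended fabric* if $M$ is HD0, $h$ is HD2, $Sv=0$ and $v\cdot f=0$.

Its equation of motion is

$$(\partial^2_{vv}L+S)\ddot q+\xi+f=\tau .$$

The transverse mass $S$ changes the resistance to turning and carries no energy. The identity $\dot L=\tau\cdot\dot q$, which underlies the stability analysis of [1], still holds. The condition $Sv=0$ is equivalent to $Mv=\partial_vL$, a known regularity condition for generalized Lagrange metrics [12].

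**Lemma IV.2.** *Every policy that is a limit of machines is an extended fabric.*

*Proof.* See Appendix A.

### B. Completeness: The sleigh of a fabric

Attach to the point $q$ a trailing rod of length $\epsilon$ and direction $\theta\in\mathbb S^{n-1}$. Its tail is at $q-\epsilon\theta$. With $P=I-\theta\theta^T$, the sideways velocity of the tail is

$$\sigma=P\dot q-\epsilon\dot\theta .$$

A caster imposes $\sigma=0$.

**Definition IV.3 (Sleigh).** For an extended fabric and $0<\epsilon\le1$, the *sleigh* has $N=Q\times\mathbb S^{n-1}$, output $q$, constraint $\sigma=0$, and preparation $\theta=\hat v$. Its kinetic energy is

$$K=\tfrac12\dot q^TM\dot q+\epsilon\,(\theta\cdot\dot q)(f\cdot\sigma)+\tfrac12\kappa|\sigma|^2, \tag{4}$$

where $M$ and $f$ are evaluated at $(q,\theta)$, and $\kappa=1+|f|^2\,\theta^TM^{-1}\theta$.

The pair $(\dot q,\sigma)$ gives linear coordinates on each tangent space. The Schur complement of $M$ in (4) is at least the identity, so (4) defines a Riemannian metric.

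The constraint is the same for every fabric. The bending term appears as a product of inertia between forward motion and slip.

**Lemma IV.4.** *Write $v=\dot q=a\theta+w$ with $w\perp\theta$. The sleigh obeys*

$$M(q,\theta)\dot v+\Gamma(q,\theta)[v,v]+\epsilon^{-1}R(q,\theta)[w,w]=\tau,\qquad \epsilon\dot\theta=w. \tag{5}$$

*Here $\Gamma$ and $R$ are smooth vector-valued quadratic forms independent of $\epsilon$, and $\Gamma(q,\hat v)[v,v]=h(q,v)$.*

*Proof.* See Appendix B.

The caster keeps $w$ of order $\epsilon$. A singular term that was constant or linear in $w$ would therefore alter the limit. The identity $Mv=\partial_vL$ cancels both kinds of term, so the condition forced by Lemma IV.2 also makes the construction work.

**Theorem IV.5 (Classical closure).** *A policy is a limit of machines if and only if it is an extended fabric. Every extended fabric, and hence every geometric fabric, is the tame limit of its sleighs, with $e=O(\epsilon)$ on each test.*

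*Proof.* See Appendix C.

### C. Motions from rest to a goal

Tests exclude rest, but a typical task begins and ends there. The same sleighs cover this case.

**Theorem IV.6 (Complete tasks).** *Force a geometric fabric by $\tau=-\partial\psi(q)-B(q,v)v$. Assume that $\psi$ is smooth, that $B(q,v)v$ is locally Lipschitz on $Q\times\mathbb R^n$, and that $v^TBv\ge0$.*

*Suppose the solution of (2) released from rest at $q_0$ has $\dot q\neq0$ for all $t>0$ and converges to rest at a strict local minimum of $\psi$. Release the sleigh from rest at $q_0$, with $\theta(0)=\lim_{t\downarrow0}\dot q/|\dot q|$. Then*

$$\sup_{t\ge0}\big(|\tilde q-q|+|\dot{\tilde q}-\dot q|\big)\to0\qquad\text{as }\epsilon\to0 .$$

*Proof.* See Appendix D.

### D. Holonomic limits

Without a rolling constraint, a light hidden mass can still follow the direction of motion, held in place by inertial forces. This produces every Finsler energy.

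**Theorem IV.7 (Holonomic closure).**

1. *Every unbent Finsler system is a tame limit of holonomic machines with $n$ hidden coordinates, with $e=O(\epsilon)$ on each test.*
2. *For every other extended fabric, there are a test and a constant $c>0$ such that every holonomic machine, of any dimension, satisfies*

$$e\,(1+\Lambda)\ge c. \tag{6}$$

*Hence the tame limits of holonomic machines are exactly the unbent Finsler systems.*

*Proof.* See Appendix E.

The theorem derives the Finsler condition $M=\partial^2_{vv}L$ from mechanics. It does not exclude holonomic approximations with unbounded sensitivity. It shows that their sensitivity must grow at least as fast as the inverse of their error.

### E. Exact realization

**Theorem IV.8 (Exact machines).** *A policy is realized exactly by a machine if and only if it is a geometric fabric with $M$ independent of $v$ and $f$ a quadratic form in $v$. The machine can be taken holonomic if and only if, in addition, $f=0$.*

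*Proof.* See Appendix F.

## V. Particle Examples

The results sort policies much as the particle experiments of [1] do.

| Realization | Holonomic machines | All machines |
|---|---|---|
| Exact | Unbent Riemannian | Riemannian with quadratic bending |
| Tame limit | Unbent Finsler | Extended fabrics, including all bent Finsler |

### A. Geometric attraction

The joint-space attractor of [1] pairs $L=\frac m2|v|^2$ with the geometry $\ddot q=-|v|^2\partial\psi$. Energizing this component on its own gives

$$f=m\big(|v|^2\partial\psi-(v\cdot\partial\psi)\,v\big).$$

This is quadratic, so a nonholonomic machine realizes the component exactly. Unless $\partial\psi\equiv0$, it is not a tame holonomic limit.

### B. Asymmetric mass

Take $L=\frac12(|v|+b\cdot v)^2$ with $0<|b|<1$, and $f=0$. This system distinguishes forward from backward motion, yet it is a limit of time-reversible Riemannian systems. The asymmetry is stored in the hidden configuration. Reversing a machine's velocity leaves its hidden part facing backward, which is not a prepared state.

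### C. Transverse mass

Take $M=I+\mu(I-\hat v\hat v^T)$ with $\mu>0$, and $h=0$. This particle has mass $1$ when speeding up and mass $1+\mu$ when turning. Here $L=\frac12|v|^2$ and $S\ne0$. It is a classical limit, but it is not a geometric fabric in the sense of [1].

## VI. Conclusion

Between stops, every smooth fabric with a positive definite metric is imitated to any accuracy by a classical system with one short caster. Among tame limits, Finsler energies need only hidden masses, while bending needs a nonholonomic constraint. The classification also identifies transverse mass as the only further freedom that classical limits offer a policy.

We have not treated intermediate stops, impacts, or the discontinuous metric switches used in some components of [1]. Stops pose a real difficulty for the sleigh: once stopped, it retraces its path if the force is replayed backward, which an asymmetric fabric need not do.

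## Appendix: Proofs

Constants $C$ may depend on the policy and the test, but not on $\epsilon$.

### A. Lemma IV.2 on necessary conditions

*Homogeneity.* Let $x(t)$ solve (3) from $\iota(q,v)$ under a constant force $\tau$. Then $x(st)$ solves (3) from $\iota(q,sv)$ under $s^2\tau$. For short times both experiments are tests, so the policy's motions have the same scaling. Comparing initial accelerations gives

$$M(q,sv)^{-1}\big(s^2\tau-h(q,sv)\big)=s^2M(q,v)^{-1}\big(\tau-h(q,v)\big)$$

for every $\tau$. Hence $M$ is HD0 and $h$ is HD2.

*Work.* Taking $X$ parallel to $\dot x$ in the definition of $e$ gives

$$\big||\dot x|_g^2-p\cdot\dot{\tilde q}\big|\le e\,|\dot x|_g .$$

Thus $|\dot x|_g$ is bounded and $K\to L$ uniformly. The identity $K(t)-K(0)=\int_0^t\tau\cdot\dot{\tilde q}$ passes to the limit, so $\dot L=\tau\cdot\dot q$.

Every initial acceleration $b$ arises from some constant force. Therefore

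$$\partial_qL\cdot v+\partial_vL\cdot b=v\cdot(Mb+h)\qquad\text{for all }b .$$

This gives $\partial_vL=Mv$ and $v\cdot h=v\cdot\partial_qL$. Euler's identity gives $(\partial^2_{vv}L)v=\partial_vL$ and $v\cdot\xi=v\cdot\partial_qL$. Hence $Sv=0$ and $v\cdot f=0$. ∎

### B. Lemma IV.4 on the sleigh equations

The constraint is $\epsilon\dot\theta=w$, and an allowed variation satisfies $\epsilon\,\delta\theta=P\delta q$. Differentiating the latter in time gives $\delta\sigma=(\delta P)v-\dot P\delta q$. The components along $\theta$ cancel because $\delta\theta\cdot v=\dot\theta\cdot\delta q$. Therefore

$$\epsilon\,\delta\sigma=(\theta\cdot\delta q)\,w-aP\delta q .$$

Along the motion $\sigma=0$, so the last term of (4) contributes nothing to $\delta K$. The zero-work condition gives $Pf=f$, so the middle term contributes $\big(a(f\cdot w)\theta-a^2f\big)\cdot\delta q$.

Let $M'_b$ be the derivative of $M(q,\cdot)$ at $\theta$ in the direction $b$. Since $M$ is HD0, we have $M'_{Pb}=M'_b$. Varying the first term of (4) and integrating by parts gives, for every $b\in\mathbb R^n$,

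$$b\cdot\big(M\dot v+\Gamma[v,v]-\tau\big)+\epsilon^{-1}\big(b^TM'_wv-\tfrac12v^TM'_bv\big)=0,$$

where

$$\Gamma[v,v]=\sum_i v_i(\partial_{q_i}M)v-\tfrac12\partial_q(v^TMv)+a^2f-a(f\cdot w)\theta .$$

When $\theta=\hat v$, the first two terms equal $\xi(q,v)$ and the last two equal $f(q,v)$.

Differentiating $Mv=\partial_vL$ gives $M'_b\theta=-Sb$. Since $S$ is symmetric and $S\theta=0$,

$$b^TM'_wv=-a\,b^TSw+b^TM'_ww,\qquad \tfrac12v^TM'_bv=-a\,b^TSw+\tfrac12w^TM'_bw .$$

The difference is linear in $b$ and quadratic in $w$. It defines $b\cdot R[w,w]$. ∎

### C. Theorem IV.5 on the classical closure

Necessity is Lemma IV.2. For sufficiency, fix a test and put $A=M^{-1}(\tau-h)$.

*Slow and fast variables.* Along a sleigh motion set

$$u=a\theta,\qquad z=(q,u),\qquad \omega=\dot\theta,\qquad \zeta=a\omega-PA(t,z).$$

While $a>0$, the pair $(z,\zeta)$ determines the state smoothly, and $v=u+\epsilon\omega$. Below, each $r_i$ is a smooth function of $(t,z,\zeta,\epsilon)$, including at $\epsilon=0$.

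Since $w=\epsilon\omega$, Lemma IV.4 gives $\dot v=A(t,z)+\epsilon r_1$. We also have

$$\dot a=\theta\cdot\dot v+\epsilon|\omega|^2,\qquad \dot u=\dot a\theta+a\omega,\qquad \epsilon\dot\omega=\dot v-\dot u .$$

Hence $\dot u=A+\zeta+\epsilon r_2$ and $\epsilon\dot\omega=-\zeta+\epsilon r_3$. Differentiating the definition of $\zeta$ gives the system

$$\dot z=\big(u,A(t,z)\big)+(0,\zeta)+\epsilon r_4,\qquad \dot\zeta=-\frac a\epsilon\,\zeta+r_5. \tag{7}$$

The preparation gives $z(0)=z_0$ and $\zeta(0)=-PA(0,z_0)$.

*Convergence.* Choose a compact neighborhood in $Z$ of all the policy's test motions. On it $a\ge a_0>0$. Consider times before $z$ leaves this neighborhood or $|\zeta|$ exceeds $1+\max_{Z_0}|\zeta(0)|$. The $r_i$ are then bounded, so

$$|\zeta(t)|\le|\zeta(0)|\exp(-a_0t/\epsilon)+C\epsilon,\qquad \int_0^t|\zeta|\le C\epsilon .$$

The first equation of (7) is thus the policy's equation, with a perturbation of integral norm $O(\epsilon)$. By Gronwall's inequality, $z$ stays within $O(\epsilon)$ of the policy's state. For small $\epsilon$, neither exit occurs by time $T$.

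For $X\in D$, formula (4) gives $g(\dot x,X)=\big(M(q,\theta)v\big)\cdot d\varphi X$. The vector $M(q,\theta)v$ is within $O(\epsilon)$ of the policy's momentum, and $|d\varphi X|\le C|X|_g$. Hence $e=O(\epsilon)$.

*Tameness.* Let $\delta$ denote a derivative in $z_0$ along a unit vector, and let $V=|\delta z|^2+|\delta\zeta|^2$. Differentiate (7) and discard the negative term $-2a|\delta\zeta|^2/\epsilon$. This gives

$$\dot V\le C\big(1+|\zeta|/\epsilon\big)V .$$

The coefficient has bounded integral and $V(0)\le C$. So $\delta q$ and $\delta\theta$ are bounded, and therefore so is $\Lambda$. ∎

### D. Theorem IV.6 on complete tasks

Put $\tau_0=-\partial\psi(q_0)$. This is nonzero, since otherwise the fabric would remain at rest. By (2), $\dot q(t)=tu_0+o(t)$, where $u_0=\partial_pH(q_0,\tau_0)$. Thus $\theta(0)=\hat u_0$ and $M(q_0,\hat u_0)u_0=\tau_0$.

Fix $T$. Choose $c>0$ such that $|\dot q(t)|\ge3ct$ on $[0,T]$ and the closed $cT$-neighborhood of $q([0,T])$ lies in $Q$. Let $v=a\theta+w$ be the sleigh's velocity, and put $\Delta=|\tilde q-q|+|v-\dot q|$.

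*Leaving rest.* Substitute $t=\sqrt\epsilon\,s$ and $v=\sqrt\epsilon\,V$ in (5). This gives

$$\tilde q'=\epsilon V,\qquad MV'+\epsilon\Gamma[V,V]+R[PV,PV]=\tau(\tilde q,\sqrt\epsilon V),\qquad \theta'=PV .$$

At $\epsilon=0$ the solution is $\tilde q=q_0$, $V=su_0$, $\theta=\hat u_0$. Fix $\lambda>0$ and put $t_1=\lambda\sqrt\epsilon$. By continuous dependence, at time $t_1$ we have $\Delta=o(\sqrt\epsilon)$, $|w|=o(\sqrt\epsilon)$ and $a>0$.

*Continuing to time $T$.* We show that

$$\Delta\le ct,\qquad |w|\le k\epsilon/t \tag{8}$$

persist on $[t_1,T]$. We choose first $k$, then $\lambda$ large, then $\epsilon$ small. Both inequalities are strict at $t_1$.

Suppose (8) holds up to time $t$. For $\lambda$ large relative to $k$, we have $|w|\le ct$ and $|w|^2/\epsilon\le1$. Since $|v|\ge2ct$, continuity gives $a\ge ct$. Equation (5) gives $|\dot v|\le C_1$, with $C_1$ independent of $k$ and $\lambda$. Moreover,

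$$\tfrac12\tfrac{d}{dt}|w|^2=w\cdot\dot v-a|w|^2/\epsilon .$$

Take $k=(C_1+2)/c$. If $|w|=k\epsilon/t$, then $\frac d{dt}|w|\le-2$, whereas $\frac d{dt}(k\epsilon/t)\ge-k/\lambda^2\ge-1$. So the second inequality of (8) cannot fail first.

Next, $|\theta-\hat v|\le|w|/a$. Lemma IV.4 therefore gives

$$|M(\tilde q,v)\dot v+h(\tilde q,v)-\tau|\le C\epsilon/t^2,$$

with $C$ independent of $\lambda$. Thus $(\tilde q,\partial_vL(\tilde q,v))$ solves the Lipschitz system (2), up to a perturbation of integral norm at most $C\sqrt\epsilon/\lambda$. Gronwall's inequality gives

$$\Delta\le C\sqrt\epsilon/\lambda+o(\sqrt\epsilon).$$

For large $\lambda$ and small $\epsilon$ this is less than $ct_1$. So (8) persists, and $\Delta\to0$ uniformly on $[0,T]$.

*After time $T$.* Let $q_*$ be the limiting minimum. Take a small ball around it on which $\psi\ge\psi(q_*)$. Take a small $\eta>0$ such that $\psi>\psi(q_*)+2\eta$ on its boundary. Choose $T$ so that the fabric is then inside the ball, with $L+\psi<\psi(q_*)+\eta$.

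For small $\epsilon$, the sleigh is also inside the ball at time $T$, with $K+\psi<\psi(q_*)+2\eta$. Both total energies are nonincreasing. Both systems therefore remain in the ball forever, with speeds $O(\sqrt\eta)$. The radius and $\eta$ can be arbitrarily small, which proves the claim. ∎

### E. Theorem IV.7 on holonomic limits

*Construction.* Let $H$ be the Hamiltonian of the unbent system. On $N=Q\times(\mathbb R^n\setminus\{0\})$, with coordinates $(q,y)$, define

$$W(q,y)=\partial^2_{pp}H(q,y)+\big(|y|^2I-yy^T\big)+(|y|^2-1)^2I,$$

$$K=\tfrac12\dot q^TW^{-1}\dot q+\tfrac12\epsilon^2|\dot y|^2 .$$

The matrix $W$ is positive definite. For the proof of part 1, let $p=W^{-1}\dot q$ denote the machine's momentum. Put $z=(q,p)$ and $d=y-\hat p$, and define

$$U(z,d)=\tfrac12p^TW(q,\hat p+d)\,p-H(z).$$

By homogeneity, $\frac12\hat p^T\partial^2_{pp}H(q,y)\hat p$ is the second-order Taylor polynomial of $H(q,\cdot)$ about $y$, evaluated at $\hat p$. It differs from $H(q,\hat p)$ by $O(|d|^3)$. Splitting $d$ along and across $\hat p$, we obtain

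$$U=\tfrac12|p|^2\big(|d_\perp|^2+4|d_\parallel|^2\big)+O(|d|^3).$$

Restrict $z$ to a compact set with $p\ne0$, and take $d$ small. Then $\partial^2_{dd}U$ is uniformly positive definite and $U$ is comparable to $|d|^2$. Also $\partial_zU=O(|d|^2)$ and $\partial_z\partial_dU=O(|d|)$.

Prepare the machine with $p=\partial_vL(q,v)$, $y=\hat p$ and $\dot y=0$. Then $\dot q=Wp=v$, and the preparation scales as required.

Hamilton's equations take the form

$$\dot z=F(t,z,d),\qquad \epsilon^2\ddot d=-\partial_dU-\epsilon^2E(t,z,d,\dot d). \tag{9}$$

Here $F$ is smooth and independent of $\epsilon$. Since $U$ vanishes to second order at $d=0$, the field $F(t,z,0)$ is that of (2). The function $E=\frac{d^2}{dt^2}\hat p$ is smooth, independent of $\epsilon$, and affine in $\dot d$.

*Convergence.* Let $\mathcal E=\frac12|\dot d|^2+U/\epsilon^2$. While $z$ is near the test motions and $d$ is small,

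$$\dot{\mathcal E}=-\dot d\cdot E+\epsilon^{-2}\partial_zU\cdot F\le C(1+\mathcal E).$$

Since $\mathcal E(0)\le C$, we get $\dot d=O(1)$ and $d=O(\epsilon)$. By Gronwall's inequality, $z$ is within $O(\epsilon)$ of the solution of (2). For small $\epsilon$ these bounds therefore persist up to time $T$.

The hidden momentum $\epsilon^2\dot y$ has dual norm $\epsilon|\dot y|=O(\epsilon)$. Hence $e=O(\epsilon)$.

*Tameness.* Differentiate (9) in the initial state and put

$$V=|\delta z|^2+\epsilon^2|\delta\dot d|^2+\delta d^T(\partial^2_{dd}U)\,\delta d .$$

In $\dot V$ the terms $\delta\dot d^T(\partial^2_{dd}U)\delta d$ cancel, leaving

$$\dot V=2\,\delta z\cdot\delta F-2\,\delta\dot d\cdot\big((\partial_z\partial_dU)\delta z+\epsilon^2\delta E\big)+\delta d^T\big(\tfrac d{dt}\partial^2_{dd}U\big)\delta d .$$

We have $\partial_z\partial_dU=O(\epsilon)$, and $\dot z$ and $\dot d$ are bounded. So $\dot V\le CV$. Since $V(0)\le C$, the sensitivity is bounded. This proves part 1.

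*A changing circulation.* Now take an extended fabric, with $p=\partial_vL$ again the policy's momentum. Apply a constant force $\tau$ to a smooth loop of initial states, parametrized by $s$. Define

$$J(t)=\oint p\cdot\partial_sq\,ds .$$

Using $dL=\partial_qL\cdot dq+p\cdot dv$ and (1), we find

$$\dot J(0)=\oint(\dot p-\partial_qL)\cdot dq=-\oint\big(f+SM^{-1}(\tau-h)\big)\cdot dq .$$

Suppose this vanishes for every loop and every $\tau$. The last one-form is then closed on $Z$, so its coefficients have zero derivative in $v$. The part linear in $\tau$ gives $\partial_v(SM^{-1})=0$. Differentiating $v^TSM^{-1}=0$ in $v$ now gives $S=0$. Then $\partial_vf=0$, and $f=0$ because $f$ is HD2.

So if the policy is not an unbent Finsler system, some loop, force and small $T$ have $J(T)\ne J(0)$. Use these as the test.

*The lower bound.* Take a holonomic machine with $e<\infty$, and put $\tilde J(t)=\oint g(\dot x,\partial_sx)\,ds$. By (3),

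$$\tfrac d{dt}\tilde J=\oint\partial_s\big(\tau\cdot\tilde q+K\big)\,ds=0 .$$

On the other hand, integration by parts gives

$$\tilde J-J=\oint\big(g(\dot x,\partial_sx)-p\cdot\partial_s\tilde q\big)\,ds-\oint\partial_sp\cdot(\tilde q-q)\,ds .$$

Because $D=TN$, the definition of $e$ applies to the vector $\partial_sx$. The two integrals are bounded by $Ce\Lambda$ and $Ce$, with $C$ independent of the machine. Hence

$$0<|J(T)-J(0)|\le2Ce(1+\Lambda),$$

which is (6). The final assertion of the theorem follows from Lemma IV.2. ∎

### F. Theorem IV.8 on exact machines

*Necessity.* Restrict $d\varphi$ to $D$, and put $W(x)=d\varphi\,(g|_D)^{-1}d\varphi^T$. This matrix is positive definite. By (3), the output acceleration is $W(x)\tau$ plus a quadratic form in $\dot x$.

If $e=0$, then along every test motion

$$\dot x=(g|_D)^{-1}d\varphi^Tp,\qquad \dot q=W(x)p,\qquad K=L .$$

So $\dot x$ is linear in $\dot q$, with coefficients smooth in $x$. Consequently

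$$\ddot q=W(x)\tau+\Pi(x)[\dot q,\dot q] \tag{10}$$

for a smooth quadratic form $\Pi$ determined by the machine.

Fix $(q_0,v_0)\in Z$, with prepared configuration $x_0$. Take any $v_1\neq0$ and any $b\in\mathbb R^n$. For small $\eta$, choose a smooth curve on $[0,\eta]$ that starts at $(q_0,v_0)$ and ends with velocity $v_1$ and acceleration $b$. Since $n\ge2$, its velocities can be kept in a compact subset of $\mathbb R^n\setminus\{0\}$ that is independent of $\eta$. The force $\tau(t)=M\ddot q+h$ makes this curve a test motion.

The machine's speed $\sqrt{2L}$ is bounded, so $x(\eta)\to x_0$ as $\eta\to0$. Passing to the limit in (10) at time $\eta$ gives

$$b=W(x_0)\big(M(q_0,v_1)b+h(q_0,v_1)\big)+\Pi(x_0)[v_1,v_1].$$

This holds for all $b$ and $v_1$. So $M(q_0,\cdot)=W(x_0)^{-1}$, and $h(q_0,\cdot)$ is quadratic. It follows that $S=0$ and $f$ is quadratic. Lemma IV.2 gives $v\cdot f=0$.

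A single exact machine has finite $\Lambda$ on each test. If it is holonomic, (6) therefore forces $f=0$.

*Sufficiency.* If $f=0$, the policy is already a holonomic machine. Otherwise put

$$\Omega(q,v)=\tfrac13\big(\partial_vf-(\partial_vf)^T\big).$$

This matrix is skew and linear in $v$. Homogeneity gives $(\partial_vf)v=2f$, and differentiating $v\cdot f=0$ gives $(\partial_vf)^Tv=-f$. Hence $\Omega v=f$.

Introduce a hidden skew matrix $Y$, prepared at $Y=0$, and impose the constraint

$$\Sigma:=\dot Y-\tfrac12\big(q\dot q^T-\dot q\,q^T\big)=0 .$$

Using the Frobenius inner product, set

$$K=\tfrac12\dot q^TM\dot q+\tfrac12\langle\Omega(q,\dot q),\Sigma\rangle+\tfrac12\kappa(q)|\Sigma|^2,$$

with $\kappa$ smooth and large enough to make $K$ positive definite.

For allowed variations, $\delta\Sigma=\dot q\,\delta q^T-\delta q\,\dot q^T$. The middle term of $K$ therefore contributes $-f\cdot\delta q$ to $\delta K$, and the last term contributes nothing. The equation of motion is $M\ddot q+\xi+f=\tau$.

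Finally, $g(\dot x,X)=(M\dot q)\cdot d\varphi X$ for $X\in D$. Hence $e=0$ on every test. ∎
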